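# The Price of Volatile Clients in Energy-Limited Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $K$ clients with finite transmit batteries that deliver the sum of bounded vectors over a Gaussian multiple-access channel, while arbitrary subsets of them drop out in each round. We determine the cost of not knowing the dropouts in advance. The model has a noiseless downlink, known current channels, and no limit on bandwidth or computation energy. Our lower bounds hold for all codes, including nonlinear codes with feedback. With foresight and bounded signal-to-noise ratio (SNR), the minimax error equals a fractional cover index of the dropout and fading pattern, up to constants. Without foresight, suppose that the horizon splits into $p$ unknown blocks, each with index at most a given $\tau$. For pure dropout at unit SNR and $2\le\tau\le K$, the minimax error is $\Theta(\tau(K/\tau)^{1/(p+1)})$, uniformly in all parameters, against $\Theta(\tau)$ with foresight. Under arbitrary fading, error $O(\tau K^{1/(p+1)})$ is achievable. For smooth strongly convex losses with bounded exact gradients, bounded SNR, and sufficiently recurrent patterns of known index, our online learning scheme is optimal up to constants, even among schemes with foresight.**

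***Index Terms*—Client selection, energy constraint, federated learning, minimax lower bound, over-the-air computation, volatile client.**

## I. Introduction

### A. Background

Federated learning (FL) trains a model on data that stay with the clients [2]. The server needs only sums of local updates, and a wireless channel adds simultaneous signals. Over-the-air computation (AirComp) exploits this fact [3], [4]. It saves energy as well as bandwidth, because clients that transmit together incur the receiver noise only once.

This saving requires clients to be present at the same time. Mobile clients are volatile: they may abandon a round without warning. A client with a finite battery must therefore choose between joining a small group now and waiting for a larger one that may never form.

### B. Motivation

Shi et al. [1] posed the problem of AirComp FL with volatile clients and individual energy budgets, without statistical assumptions on the dropouts. They asked which property of the participation pattern governs the training error, and how to optimize it online. Guided by an upper bound on the error, they maximized the number of successful uploads with an adversarial bandit algorithm.

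An upper bound for one scheme does not identify the right objective, nor does it show what ignorance of future dropouts must cost. We answer both questions when transmit energy is the limiting resource. Throughout, SNR refers to a client's whole battery per model coordinate. Our contributions are as follows.

- We characterize the best aggregation error with foresight, for every dropout and fading pattern, by a fractional cover index. The characterization is tight up to a factor $O(1+\gamma)$, where $\gamma$ is the largest SNR (Theorem 1). A pattern with more survivors in every round can have $\Omega(K)$ times the error.
- We determine the price of volatility. For pure dropout at unit SNR, with $p$ blocks of index at most a given $\tau\in[2,K]$, lack of foresight multiplies the minimax error by $\Theta((K/\tau)^{1/(p+1)})$ (Theorems 2 and 3). This factor is constant once $p\ge\ln K$. With no information about the dropouts, the optimal competitive ratio is $\Theta(\sqrt K)$ (Corollary 1).
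- We give an online scheme for smooth strongly convex FL with bounded exact gradients. At bounded SNR, on sufficiently recurrent patterns of known index, no scheme improves on it by more than a constant factor (Theorem 4).

## II. Related Works

### A. AirComp FL

Power control for linear AirComp is studied in [5], and multi-slot transmission under independent fading in [6]. Xiang et al. [7] handle unknown, time-varying fading laws, assuming independent activations with probabilities bounded away from zero. These works optimize or analyze particular families of schemes.

Lower bounds for general codes are known for optimization over a point-to-point Gaussian channel [8], and for estimation from identically distributed samples over a static multiple-access channel [9]. We know of no earlier converse that is tight for arbitrary participation patterns, or that determines the cost of learning the pattern online.

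### B. Client Selection and Covering

Volatile clients have been selected by Exp3-type rules [1], [10], and energy budgets have been handled by virtual queues [11]. The resulting guarantees concern surrogate objectives.

Our closest relative is semi-streaming set cover on $n$ elements. Emek and Rosén [12] obtained ratio $O(\sqrt n)$ in one pass. Chakrabarti and Wirth [13] obtained $(p+1)n^{1/(p+1)}$ in $p$ passes, with a lower bound smaller by a factor of order $p^3$. We borrow their decreasing thresholds, their backup cover, and the use of finite geometries for hard instances. Their lower bounds concern memory and do not apply to energy. Moreover, our blocks need not repeat, their boundaries are unknown, and our bounds match uniformly in $p$. Exponential weights for fractional covering are classical [14] and have been used in streaming [15].

Ghazi et al. [16] split inputs according to a covering linear program for private aggregation on trust graphs. Their lower bound is an integral packing number, and they round the dual program at random to get a bicriteria result. Our converse combines such rounding with the standard device of splitting Gaussian noise, and with the Fisher information bound of Barnes and Özgür [17].

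**TABLE I: List of Symbols**

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $x_{k,t}$ | survival indicator | $g_{k,t}$ | full-battery SNR |
| $h_{k,t}$ | channel gain | $\Gamma$ | cover index |
| $E_k$ | transmit budget | $M(g)$ | optimal error with foresight |
| $\lambda_t$ | noise admitted in round $t$ | $c_k$ | share delivered by client $k$ |

## III. System Model

### A. System Overview

A server and $K\ge2$ clients minimize

$$F(\mathbf w)=\frac1K\sum_{k=1}^K F_k(\mathbf w) \tag{1}$$

over a closed convex set $\mathcal W\subseteq\mathbb R^d$. Only client $k$ knows $F_k$. As in [1], each round $t=1,\dots,T$ has three steps.

- *Selection:* The server selects clients and broadcasts to them without noise.
- *Local training:* A selected client survives if $x_{k,t}=1$ and drops out if $x_{k,t}=0$.
- *Aggregation:* The server learns the survivors and their gains $h_{k,t}\ge0$. The survivors may then transmit.

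The numbers $x_{k,t}$ and $h_{k,t}$ are arbitrary and are fixed before training.

### B. Over-the-Air Computation for Aggregation

A round may contain any finite number of real channel uses. In use $i$ of round $t$, the server receives

$$Y_i=\sum_k x_{k,t}h_{k,t}X_{k,i}+Z_i, \tag{2}$$

where the $Z_i\sim N(0,\sigma_0^2)$ are independent. There is no other data-dependent uplink.

In a *protocol*, $X_{k,i}$ is any measurable function of client $k$'s data, a public random seed, and all earlier outputs. The server's answer is a function of the seed and all outputs. Private randomness can be included in the seed. This definition covers analog, digital, orthogonal and feedback schemes.

A *clairvoyant* protocol may depend on all $x_{k,t}h_{k,t}$. In round $t$, a *causal* protocol may depend only on their values up to round $t$.

## IV. Performance Analysis and Problem Formulation

### A. Energy Consumption

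For every value of the data, we require

$$\mathbb E\sum_i X_{k,i}^2\le E_k\qquad\text{for all }k. \tag{3}$$

Our causal algorithms satisfy (3) even without the expectation. The *pattern* is the matrix $g$ below, and $\gamma$ is its peak SNR:

$$g_{k,t}=\frac{x_{k,t}h_{k,t}^2E_k}{d\sigma_0^2},\qquad \gamma_k=\max_t g_{k,t},\qquad\gamma=\max_k\gamma_k. \tag{4}$$

A *binary* pattern, with entries in $\{0,1\}$, describes pure dropout at unit SNR.

Unlike [1], we assume a separate computation reserve that suffices for $T$ training attempts. Our lower bounds remain valid without this reserve.

In the worst case, a reserve of this order is necessary for any substantial AirComp gain. Suppose that each client can be selected at most $T/2$ times. Let all clients survive, at unit SNR, in one uniformly random round and in no other. A causal protocol misses at least $K/2$ of them on average. For independent random-sign inputs, its squared error in the sum is at least $K/2$, whereas foresight gives error at most $1$.

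### B. Problem Formulation

We use the following assumptions for learning.

*Assumption 1:* Each $F_k$ is $L$-smooth and $\mu$-strongly convex on $\mathcal W$. We write $\kappa=L/\mu$.

*Assumption 2:* Clients compute exact local gradients, and $\|\nabla F_k\|\le G$ on $\mathcal W$.

With $\mathbf w^*$ the minimizer of $F$, the learning problem is

$$\text{P1:}\quad\inf_{\text{protocols}}\ \sup_{F_1,\dots,F_K}\mathbb E[F(\hat{\mathbf w})-F(\mathbf w^*)]\quad\text{s.t. (3)}. \tag{5}$$

Its core is aggregation. Client $k$ holds $\theta_k\in\mathbb R^d$ with $\|\theta_k\|\le1$, and the server estimates $S=\sum_k\theta_k$:

$$\text{P2:}\quad\inf_{\text{protocols}}\ \sup_{\theta_1,\dots,\theta_K}\mathbb E\|\hat S-S\|^2\quad\text{s.t. (3)}. \tag{6}$$

We call the supremum in (6) the protocol's *error*. Let $M(g)$ be the value of P2 over clairvoyant protocols.

## V. Error Analysis and Problem Transformation

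### A. Error Analysis

We begin with an analog scheme in which each client delivers its vector in shares. Fix a battery fraction $u\in(0,1]$, levels $\lambda_t\ge0$, and shares $0\le s_{k,t}\le\lambda_tg_{k,t}$ with $c_k=\sum_ts_{k,t}\le1$. In round $t$, each client with $s_{k,t}>0$ sends

$$\frac{s_{k,t}}{h_{k,t}}\sqrt{\frac{ud\sigma_0^2}{\lambda_t}}\;\theta_k \tag{7}$$

in $d$ common channel uses. The server multiplies the output by $\sqrt{\lambda_t/(ud\sigma_0^2)}$ and sums over rounds. It obtains

$$\hat S=\sum_kc_k\theta_k+\xi,\qquad\mathbb E\|\xi\|^2=\frac1u\sum_t\lambda_t, \tag{8}$$

where $\xi$ is centered Gaussian noise. In round $t$, client $k$ spends energy

$$uE_k\frac{s_{k,t}^2\|\theta_k\|^2}{\lambda_tg_{k,t}}\le uE_ks_{k,t}, \tag{9}$$

so it spends at most $uE_k$ in total. Call a client *unfinished* if $c_k<1$. The bias in (8) has norm at most the number of unfinished clients. This suggests the following quantity.

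*Definition 1:* The *cover index* of a pattern is

$$\Gamma(g)=\min_{\lambda\ge0}\Big\{\sum_t\lambda_t+\big|\{k:\textstyle\sum_t\lambda_tg_{k,t}<1\}\big|^2\Big\}. \tag{10}$$

For a binary pattern, this is the fractional set cover number of the survivor sets, with the option of omitting $j$ clients at cost $j^2$.

*Theorem 1:* Let $\tilde g_{k,t}=e^{\gamma_k}g_{k,t}$. For every dimension and every pattern,

$$10^{-6}\,\Gamma(\tilde g)\le M(g)\le\min\big\{\Gamma(g),\ 100(1+\gamma)\Gamma(\tilde g)\big\}. \tag{11}$$

*Proof:* See Appendices A and B. ∎

Scaling $\lambda$ by $e^\gamma$ shows that $\Gamma(g)\le e^\gamma\Gamma(\tilde g)$. Hence $M(g)=\Theta(\Gamma(g))$ at bounded SNR, and the uncoded scheme (7) is then order-optimal on every pattern. At high SNR, each client first sends a quantized vector in its best round and uses (7) for the remainder. We have not optimized constants.

### B. Problem Transformation

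Theorem 1 turns clairvoyant aggregation into a covering problem. A causal server must choose $\lambda_t$ before it sees later columns of $g$. Its difficulty depends on how often a good cover becomes available.

*Definition 2:* A pattern is *$(p,\tau)$-coverable* if its rounds can be split into $p$ consecutive blocks, each with cover index at most $\tau$.

The blocks may differ in length and content, and their boundaries are not revealed. Every pattern is $(1,\Gamma(g))$-coverable. Every $(p,\tau)$-coverable pattern satisfies $M(g)\le\tau$.

## VI. Solution and Algorithm

### A. Capped Exponential Weights

Fix an integer $p\ge1$, a target $\tau>0$, and a tolerance $b>0$ with $b\ge\lfloor\sqrt\tau\rfloor$. Put $r=e(K/(2b))^{1/p}$. For stages $i=1,\dots,p+1$, a client that has delivered share $c$ has weight

$$\phi_i(c)=\begin{cases}\min\{1,\ (2b/K)\,r^{i-1}e^{-pc}\},&0\le c<1,\\0,&c\ge1.\end{cases} \tag{12}$$

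A successful upload lowers the weight, in contrast to the Exp3 update of [1]. The cap at $1$ prevents a few unreachable clients from dominating the schedule.

### B. Algorithm

**Algorithm 1: Online Covering Schedule (OCS).**

**Input:** $p,\tau,b$ and a battery fraction $u$.

1. Set $i=1$ and all $c_k=0$. If $b>K/2$, stop.
2. In the next round $t$, select the unfinished clients. Let $\lambda_t$ be the least $\lambda\ge0$ such that
$$\sum_kg_{k,t}\,\phi_i(c_k+\lambda g_{k,t})\le\frac b{r\tau}. \tag{13}$$
3. Transmit (7) with $s_{k,t}=\min\{\lambda_tg_{k,t},1-c_k\}$, and add $s_{k,t}$ to $c_k$.
4. If $\sum_k\phi_{i+1}(c_k)\le2b$, increase $i$ by one.
5. If $i=p+1$, stop. Otherwise return to Step 2 while rounds remain.

**Output:** the estimate (8).

The left side of (13) is nonincreasing, right-continuous and eventually zero, so $\lambda_t$ exists.

*OCS with backup level $\beta$* runs Algorithm 1 with $u=1/2$. In addition, in the first round with $g_{k,t}\ge1/\beta$, client $k$ sends $\theta_k$ alone with the other half of its battery. It does so even if Algorithm 1 has stopped. This gives an unbiased copy with mean squared error at most $2\beta$. After round $T$, the server adds $1-c_k$ times each copy to (8).

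**Algorithm 2: Federated Learning With OCS.**

**Input:** $\tau\in(0,K^2]$ and $\mathbf w_1\in\mathcal W$.

1. Set $p_0=\lceil\ln 2K\rceil$, $N=\lceil4\kappa\ln(2K^2/\tau)\rceil$, $b=\max\{\lfloor\sqrt\tau\rfloor,1/3\}$ and $\nu=1-1/(4\kappa)$.
2. Choose $u_n\propto\nu^{(N-n)/2}$ with $\sum_{n=1}^Nu_n=1$.
3. For $n=1,\dots,N$, run OCS$(p_0,\tau,b,u_n)$ on $\theta_k=\nabla F_k(\mathbf w_n)/G$ to obtain $\hat S_n$. Let $\mathbf w_{n+1}$ be the projection of $\mathbf w_n-G\hat S_n/(2LK)$ onto $\mathcal W$.

**Output:** the average of the $\mathbf w_{n+1}$ with weights proportional to $\nu^{N-n}$.

### C. Theoretical Analysis

*Lemma 1:* On every pattern, OCS satisfies $\sum_t\lambda_t\le4r\tau$. By the time it has seen $p$ complete disjoint blocks of index at most $\tau$, it has stopped, with at most $2b$ unfinished clients.

*Theorem 2:* Given $p$ and $\tau$, there are causal analog protocols with the following errors.

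(a) On all $(p,\tau)$-coverable patterns, the error is at most $27\tau K^{1/(p+1)}$.

(b) If $1\le\tau\le K$, then on all binary $(p,\tau)$-coverable patterns, the error is at most $27\tau(K/\tau)^{1/(p+1)}$.

*Proof of Lemma 1 and Theorem 2:* See Appendix C. ∎

The next theorem shows that no code does better, up to a constant.

*Theorem 3:* Let $p,d\ge1$, $2\le\tau\le K$ and $\gamma\ge1$. There is a finite family of binary $(p,\tau)$-coverable patterns $x$, with a common horizon, such that every causal protocol has error at least

$$\frac{e^{1-\gamma}}{300\,\gamma}\;\tau\Big(\frac K\tau\Big)^{1/(p+1)}$$

on one of the patterns $\gamma x$. Each member of the family satisfies $M(\gamma x)\le200\tau e^{-\gamma}$.

*Proof:* See Appendix D. ∎

For $\gamma=1$, Theorems 2(b) and 3 give the causal minimax error

$$\Theta\big(\tau^{p/(p+1)}K^{1/(p+1)}\big)$$

over binary $(p,\tau)$-coverable patterns, with absolute constants. This is a weighted geometric mean of $\tau$, the error with foresight, and $K$, the error of orthogonal transmission. Taking $\tau=2$ shows that the factor in Theorem 2(a) cannot be improved in order.

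*Corollary 1:* Suppose that the protocol is not given $\tau$.

(a) Over binary patterns, the best worst-case ratio of causal error to $M(g)$ is $\Theta(\sqrt K)$.

(b) Over patterns with $\gamma\le1$, Theorem 2(a) holds with an extra factor $O(\log K)$. Conversely, for each $p$, every causal protocol has error $\Omega(\tau\log K)$ on some binary $(p,\tau)$-coverable pattern, for some $\tau\ge1$. The two bounds match when $p\ge\ln K$.

*Proof:* See Appendix D. ∎

*Theorem 4:* Let Assumptions 1 and 2 hold, and let $0<\tau\le K^2$. On every $(Np_0,\tau)$-coverable pattern, Algorithm 2 satisfies

$$\mathbb E[F(\hat{\mathbf w})-F(\mathbf w^*)]\le500\,\frac{G^2\tau}{\mu K^2}. \tag{14}$$

Conversely, if $\mathcal W$ is the centered ball of radius $G/(2\mu)$, then on every pattern the clairvoyant value of P1 is at least

$$\frac{G^2M(g)}{8\mu K^2}. \tag{15}$$

*Proof:* See Appendix E. ∎

On this ball, the two bounds match when $\gamma=O(1)$ and $\tau=O(\Gamma(g))$. The optimal training error is then $\Theta(G^2\Gamma(g)/(\mu K^2))$, with no loss in $\kappa$ or $\log K$. One may take $\tau=\Gamma(g)$ for any periodic pattern with at least $Np_0$ periods, because repeating columns does not change $\Gamma$.

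## VII. Examples

### A. Counting Uploads Can Mislead

Let $K=2n$, and consider two periodic binary patterns. In the first, clients $1,\dots,n$ always survive, and the other clients survive one at a time in rotation. Omitting $j$ of the latter costs at least $n-j+j^2\ge n$, so $\Gamma=n$. In the second, the two halves alternate, so $\Gamma\le2$.

The first pattern has more survivors in every round. Yet its optimal aggregation error is $\Omega(K)$ times larger, by Theorem 1. Over a long horizon, Theorem 4 gives the same separation for training.

### B. Independent Dropouts

The simulations in [1] use Bernoulli dropouts. Let $g_{k,t}=\gamma x_{k,t}$ with $\gamma\le1$ and independent $x_{k,t}\sim\mathrm{Bern}(\rho)$. Fix $\delta\in(0,1/2)$, assume $\rho K\ge3\ln(T/\delta)$, and use blocks of length $\ell=\lceil8\ln(KT/\delta)/\rho\rceil$.

By Chernoff bounds, with probability at least $1-2\delta$, every client survives at least $\rho\ell/2$ times in each full block, and no round has more than $2\rho K$ survivors. The first property bounds each block's index by $\tau=\min\{K^2,2/(\gamma\rho)\}$. By the second, covering half the clients costs at least $1/(4\gamma\rho)$, so $\Gamma(g)\ge\tau/8$.

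On this event, if $T\ge Np_0\ell$, the optimal training error on the ball of Theorem 4 is

$$\Theta\Big(\frac{G^2}\mu\min\Big\{1,\frac1{\gamma\rho K^2}\Big\}\Big).$$

## VIII. Conclusion

When transmit energy is the limiting resource, the aggregation error is governed by how cheaply the survivor sets cover the clients. For pure dropout at unit SNR, lack of foresight costs a factor $\Theta(\sqrt K)$ in the worst case. The factor becomes constant once logarithmically many covers of a known quality occur.

Three questions remain open: the factor $1+\gamma$ in Theorem 1, the optimal training error at high SNR or with few blocks, and the optimal error when training attempts are also scarce.

## Appendix A: Splitting the Noise

Fix a pattern, a protocol, and independent random inputs $\theta_k$ in the unit ball. Let $\varepsilon_{k,t}$ be the expected fraction of $E_k$ spent in round $t$, set to zero when $g_{k,t}=0$. Then $\sum_t\varepsilon_{k,t}\le1$.

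*Lemma 2:* Let $R$ be a set of clients. For $k\in R$, let $\alpha_{k,t}\ge0$ be positive exactly when $g_{k,t}>0$, with $\sum_{k\in R}\alpha_{k,t}\le1$. There is an observation $\Pi$ that determines the server's answer and $(\theta_k)_{k\notin R}$, such that $(\theta_k)_{k\in R}$ are independent given $\Pi$, and

$$I(\theta_k;\Pi)\le\frac d2\sum_{t:g_{k,t}>0}\frac{\varepsilon_{k,t}\,g_{k,t}}{\alpha_{k,t}},\qquad k\in R. \tag{16}$$

*Proof:* In use $i$ of round $t$, write $Z_i=Z_{0,i}+\sum_{k\in R}Z_{k,i}$ with independent centered Gaussian terms, where $Z_{k,i}$ has variance $\alpha_{k,t}\sigma_0^2$. Put $Y_{k,i}=x_{k,t}h_{k,t}X_{k,i}+Z_{k,i}$ for $k\in R$. Let $\Pi$ consist of the seed, the inputs outside $R$, all $Z_{0,i}$ and all $Y_{k,i}$. By induction on $i$, $\Pi$ determines every $Y_i$.

Let $Q$ be the law of $\Pi$ when all $Y_{k,i}$ are pure noise. Each $X_{k,i}$ is a function of $\theta_k$ and the past of $\Pi$. Given $(\theta_k)_{k\in R}$, the density of $\Pi$ with respect to $Q$ is therefore $\prod_{k\in R}\Lambda_k(\theta_k,\Pi)$, where $\Lambda_k$ is the product of the Gaussian likelihood ratios of the $Y_{k,i}$. This factorization proves conditional independence.

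The density $\prod_{j\ne k}\Lambda_j$ describes the same experiment with client $k$ silent, and it does not depend on $\theta_k$. Hence

$$I(\theta_k;\Pi)\le I(\theta_k;\Pi\mid\theta_{R\setminus\{k\}})\le\mathbb E\ln\Lambda_k=\sum_{t:g_{k,t}>0}\frac{h_{k,t}^2\varepsilon_{k,t}E_k}{2\alpha_{k,t}\sigma_0^2},$$

which is (16). ∎

*Lemma 3:* Let all inputs be independent and uniform on $[-d^{-1/2},d^{-1/2}]^d$, and put $c_*=2/(\pi e)$. For every $R$, the protocol's error is at least

$$c_*\sum_{k\in R}e^{-\ell_k},\qquad\ell_k=\sum_t\varepsilon_{k,t}\sum_{j\in R}g_{j,t}. \tag{17}$$

*Proof:* Apply Lemma 2 with $\alpha_{k,t}=g_{k,t}/\sum_{j\in R}g_{j,t}$, reading $0/0$ as $0$. Then $I(\theta_k;\Pi)\le d\ell_k/2$. By conditional independence, the error is at least $\sum_{k\in R}\mathbb E\|\theta_k-\mathbb E[\theta_k|\Pi]\|^2$. Since Gaussians maximize entropy, the $k$th term is at least $\frac d{2\pi e}\exp(2h(\theta_k|\Pi)/d)$. Finally, $h(\theta_k|\Pi)\ge d\ln(2/\sqrt d)-d\ell_k/2$. ∎

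The numbers $\varepsilon_{k,t}$ in (17) do not depend on $R$, so we may average (17) over a random $R$.

## Appendix B: Proof of Theorem 1

### A. Lower Bound

Consider a protocol with finite error $m$. Put $a_k=e^{-\gamma_k}$ and $B=\max\{1,\sqrt m\}$. Let $y$ satisfy

$$0\le y_k\le B\ \text{ for all }k,\qquad\sum_ky_kg_{k,t}\le1\ \text{ for all }t. \tag{18}$$

We first show that $\sum_ka_ky_k\le166m$, and then apply duality.

*Step 1: Small weights.* Put each $k$ into $R$ independently with probability $\min\{1,y_k\}$. By (18), $\mathbb E[\ell_k\mid k\in R]\le\gamma_k+1$. Lemma 3 and Jensen's inequality give

$$\sum_ka_k\min\{1,y_k\}\le(e/c_*)\,m\le12m. \tag{19}$$

Let $H=\{k:y_k\ge1\}$ and $W=\sum_{k\in H}y_k$. On $H$, (18) implies $\gamma_k\le1$. Hence $|H|\le12em\le33m$.

*Step 2: Large weights.* We claim that $W\le154m$. If $m<1$, then $W=|H|$ and the claim holds. So assume that $B^2=m$ and $W>0$.

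Set the inputs outside $H$ to zero. For $v\in[-1/2,1/2]^d$ and $k\in H$, let $\sqrt d\,\theta_k$ have $\pm1$ coordinates with mean vector $\delta_kv$, where $\delta_k=y_k/B\le1$. All coordinates of all clients are independent given $v$. Apply Lemma 2 with $R=H$ and $\alpha_{k,t}=y_kg_{k,t}$. For each $v$, this gives $I_v(\theta_k;\Pi)\le d/(2y_k)$. The channel from the inputs to $\Pi$ does not depend on $v$.

We bound the Fisher information as in [17]. Let $\psi_k$ be the score of $\theta_k$ with respect to $v$. Its coordinates are independent and centered, and each ranges over an interval of length at most $8\delta_k/3$. Hoeffding's lemma gives $\mathbb Ee^{\langle z,\psi_k\rangle}\le e^{\delta_k^2\|z\|^2}$. The variational formula for relative entropy then yields

$$\|\mathbb E[\psi_k|\Pi]\|^2\le4\delta_k^2\,\mathrm{KL}(P_{\theta_k|\Pi}\,\|\,P_{\theta_k}).$$

The score of $\Pi$ is $\sum_k\mathbb E[\psi_k|\Pi]$. By conditional independence, its cross terms have expectation $\mathbb E\langle\psi_j,\psi_k\rangle=0$. The Fisher information matrix $\mathcal I(v)$ of $\Pi$ therefore satisfies

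$$\operatorname{tr}\mathcal I(v)\le\sum_{k\in H}\frac{2d\delta_k^2}{y_k}=\frac{2dW}{B^2}.$$

Give $v$ the density $\prod_j2\cos^2(\pi v_j)$. The van Trees inequality [18] states that every estimator satisfies

$$\mathbb E\|\hat v-v\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}\mathcal I(v)+4\pi^2d}.$$

Its regularity conditions hold because the law of $\Pi$ is a finite mixture with positive polynomial weights.

Take $\hat v=\sqrt d\,B\hat S/W$. Given $v$, the sum $S$ has mean $Wv/(B\sqrt d)$ and total variance at most $|H|$. Thus

$$\mathbb E\|\hat v-v\|^2\le\frac{dB^2}{W^2}(2m+2|H|)\le\frac{68\,dmB^2}{W^2}.$$

Combining the last three displays gives $W^2\le68m(2W+4\pi^2m)$, so $W\le154m$. Together with (19), this proves $\sum_ka_ky_k\le166m$.

*Step 3: Duality.* By linear programming duality for (18), there are $\lambda,z\ge0$ with

$$\sum_t\lambda_tg_{k,t}+z_k\ge a_k\ \text{ for all }k,\qquad\sum_t\lambda_t+B\sum_kz_k\le166m.$$

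Let $D=\{k:z_k>a_k/2\}$, so that $\sum_{k\in D}a_k\le332m/B$. In the pattern $\tilde g$, the vector $2\lambda$ covers every client outside $D$.

Cover each $k\in D$ with $\gamma_k\ge1$ by adding $a_k$ to the level of its best round. This costs at most $332m$. The remaining members of $D$ have $a_k>1/e$, so there are at most $903m/B\le903\sqrt m$ of them. Therefore $\Gamma(\tilde g)\le664m+903^2m\le10^6m$.

### B. Upper Bounds

Take an optimal $\lambda$ in (10), and give every covered client shares summing to $1$. Then (8) with $u=1$ gives $M(g)\le\Gamma(g)$.

For the second bound, we use hybrid digital-analog coding [19] and the following result of [20]. For every $E>2\sigma_0^2\ln2$, an equiprobable bit can be sent with zero error and expected energy at most $E$ over a Gaussian channel with noise variance $\sigma_0^2$, noiseless feedback and unlimited uses. By martingale convergence, truncating to finitely many uses leaves an arbitrarily small error probability. Adding a seed bit modulo $2$ makes any bit equiprobable.

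Let $\rho_k=\min\{1,10e^{-\gamma_k/2}\}$. If $\rho_k=1$, quantize $\theta_k$ to zero. Otherwise, quantize it with a $\rho_k$-net of the unit ball of size at most $(3/\rho_k)^d$. The index has at most $d\log_2(6/\rho_k)$ bits, which the client sends alone in its best round. Since $2\ln(6/\rho_k)<\gamma_k-1$, a fraction $1-1/\gamma_k$ of its battery suffices.

The residual has norm at most $\rho_k$ and is known to the client from the start. Take an optimal $\lambda$ for $\Gamma(\tilde g)$, with shares $s_{k,t}\le\lambda_t\tilde g_{k,t}$ that sum to $1$ for each covered client. Send the residuals by (7), with levels $100\lambda_t$ and $u=1/(1+\gamma)$. Since $\rho_k^2\le100e^{-\gamma_k}$, the energy in round $t$ is still at most $uE_ks_{k,t}$. Hence (3) holds.

With correct decoding, the error is at most $100(1+\gamma)\Gamma(\tilde g)$. Wrong decoding moves the estimate by at most $2K$ and has arbitrarily small probability. ∎

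## Appendix C: Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1:* The case $b>K/2$ is immediate, so assume $2b\le K$. Then $\phi_i\le\phi_{i+1}\le r\phi_i$, and $\phi_{p+1}=1$ on $[0,1)$. In particular, at most $2b$ clients are unfinished when stage $p+1$ is reached.

*Progress.* Suppose that all rounds of a block with index $\Gamma'$ are played in stage $i$. Let $\lambda^*$ attain $\Gamma'$, and let $D$ be the set of clients it leaves uncovered. Weights decrease as shares grow. So, by (13), the values $c_k$ at the end of the block satisfy $\sum_kg_{k,t}\phi_i(c_k)\le b/(r\tau)$ for every $t$ in the block.

Multiplying by $\lambda_t^*$ and summing gives $\sum_{k\notin D}\phi_i(c_k)\le b\Gamma'/(r\tau)$. Therefore

$$\sum_k\phi_{i+1}(c_k)\le\frac{b\Gamma'}\tau+\lfloor\sqrt{\Gamma'}\rfloor. \tag{20}$$

If $\Gamma'\le\tau$, the right side is at most $2b$. The stage thus advances at least once in each such block, until the algorithm stops.

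*Cost.* In stage $i$, define $\Psi=\sum_k\int_{c_k}^1\phi_i(z)\,dz$. Initially, $\Psi\le2b/p$. By the minimality of $\lambda_t$, round $t$ lowers $\Psi$ by

$$\int_0^{\lambda_t}\sum_kg_{k,t}\phi_i(c_k+\lambda g_{k,t})\,d\lambda\ge\frac{b\lambda_t}{r\tau}.$$

It remains to bound the increases of $\Psi$. Put $f_i=\max\{0,p^{-1}\ln(2br^{i-1}/K)\}$, so that $0=f_1\le\dots\le f_{p+1}=1$. We claim that, for $0\le c\le1$,

$$\int_c^1(\phi_{i+1}-\phi_i)\,dz\le\phi_{i+1}(c)\Big(f_{i+1}-f_i+\frac1p\Big). \tag{21}$$

If $c\ge f_{i+1}$, then $\phi_{i+1}(z)\le\phi_{i+1}(c)e^{-p(z-c)}$ for $z\ge c$, which gives (21). If $c<f_{i+1}$, then $\phi_{i+1}(c)=1$. The integrand vanishes below $f_i$, is at most $1$ on $[f_i,f_{i+1}]$, and is at most $e^{-p(z-f_{i+1})}$ above $f_{i+1}$. This again gives (21).

By (21) and the test in Step 4, moving to stage $i+1$ raises $\Psi$ by at most $2b(f_{i+1}-f_i+1/p)$. The initial value and the increases for $i\le p-1$ sum to at most $4b$. Since $\Psi\ge0$, we get $\sum_t\lambda_t\le4r\tau$. ∎

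*Proof of Theorem 2:* Without backups and with $u=1$, Lemma 1 bounds the error by $4r\tau+4b^2$.

With backups, take $\beta=\tau$ for part (a) and $\beta=1$ for part (b). Every client covered by an optimal cover of the first block has a round with $g_{k,t}\ge1/\beta$. So at most $\sqrt\tau$ clients lack a backup, and only these cause bias. The noises are independent and centered, so the error is at most

$$8r\tau+4b\beta+\tau. \tag{22}$$

(a) Let $\chi=K^{1/(p+1)}$. If $\sqrt\tau\ge\chi$, use $b=\sqrt\tau$ without backups. Otherwise use $b=\chi$ with backups. In both cases $r\le e\chi$, and the error is at most $(8e+5)\chi\tau\le27\chi\tau$.

(b) Let $\chi=(K/\tau)^{1/(p+1)}$, and use $b=\tau\chi$ with backups. Again $r\le e\chi$, and (22) is at most $27\chi\tau$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

We use the inputs of Lemma 3 throughout. For a causal protocol, $\varepsilon_{k,t}$ depends only on the first $t$ columns of the pattern.

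*Proof of Theorem 3:* Put $n=\lfloor\tau/2\rfloor\ge\tau/4$ and $\chi=(K/\tau)^{1/(p+1)}$.

Suppose first that $\chi<2$. In each block, let $n$ fixed clients survive one at a time, followed by all other clients together. This block is covered by $n+1\le\tau$ rounds. Lemma 3, with $R$ equal to those $n$ clients, gives error at least $c_*ne^{-\gamma}$, which suffices. This bound also holds with foresight and for any $\chi$. Hence the clairvoyant minimax error over binary $(p,\tau)$-coverable patterns is $\Theta(\tau)$.

Now let $\chi\ge2$, and let $q$ be the largest power of two not exceeding $\chi$. Form $n$ disjoint groups of clients, each identified with $\mathbb F_q^{p+1}$. All remaining clients always survive. Independently in each group, draw a chain

$$\mathbb F_q^{p+1}=U_0\supset U_1\supset\dots\supset U_p,$$

where $U_j$ is a uniformly random affine hyperplane of $U_{j-1}$. Thus $U_p$ is a line with $q$ points.

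Block $j$ visits the groups in turn. While a group is visited, the other groups drop out, and the following rounds occur.

1. Each affine hyperplane of $U_{j-1}$ is the group's survivor set for one round, in an order determined by $U_{j-1}$.
2. Then $U_0\setminus U_j$ is the group's survivor set for one round.

The sets $U_j$ and $U_0\setminus U_j$ cover the group. So each block is covered by $2n\le\tau$ rounds. The number of rounds does not depend on the chains.

Form $R$ by keeping each point of the $n$ lines $U_p$ independently with probability $1/\gamma$. A member of $R$ survives only in type 1 rounds of its own group.

Consider such a round $t$ in block $j$, with hyperplane $A$. Condition on $U_1,\dots,U_{j-1}$ and on the chains of the other groups. This fixes $A$ and all $\varepsilon_{k,t}$. By affine symmetry, $U_p$ is a uniformly random line in $U_{j-1}$. For $k\in A$, conditioning also on $k\in R$ gives

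$$\mathbb E|R\cap A|=1+\frac{q-1}\gamma\cdot\frac{|A|-1}{|U_{j-1}|-1}\le1+\frac1\gamma.$$

Multiply by $\gamma\varepsilon_{k,t}$, remove the conditioning, and sum over $t$. We obtain

$$\mathbb E[\mathbf 1_{k\in R}\,\ell_k]\le(\gamma+1)\,\mathbb E\Big[\mathbf 1_{k\in R}\sum_t\varepsilon_{k,t}\Big]\le(\gamma+1)\Pr(k\in R).$$

By Lemma 3 and Jensen's inequality, the error averaged over patterns is at least $c_*e^{-\gamma-1}nq/\gamma$. Since $nq\ge\tau\chi/8$ and $c_*e^{-2}/8>1/300$, the lower bound follows.

In both constructions, at most $\tau$ rounds cover all clients. Thus $\Gamma(\tilde g)\le\tau e^{-\gamma}/\gamma$ for $g=\gamma x$, and Theorem 1 gives $M(\gamma x)\le200\tau e^{-\gamma}$. ∎

*Proof of Corollary 1:* When $\gamma\le1$, every cover index lies in $[1,K^2]$.

(a) The lower bound is Theorem 3 with $p=\gamma=1$ and $\tau=2$. For the upper bound, run OCS with backups and with $p=\tau=\beta=1$, $b=\sqrt K$. Write $\Gamma=\Gamma(g)$. If the algorithm stops, at most $2b$ clients are unfinished. Otherwise, (20) bounds their number by $2b\Gamma$. At most $\sqrt\Gamma$ clients lack a backup. The error is therefore at most $8r+4b\Gamma+\Gamma\le16\sqrt K\,\Gamma$, and $\Gamma=O(M(g))$ by Theorem 1.

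(b) For the upper bound, run Theorem 2(a) for $\tau=2^j$, $0\le j\le\lceil2\log_2K\rceil$, in separate channel uses and with equal battery fractions. This multiplies each noise variance by $O(\log K)$. The server computes each copy's bias bound and variance from the observed pattern, and returns the best copy.

For the lower bound, let $J=\lfloor\log_2K\rfloor$. Mark $2^J$ clients, and let the others always survive. For $0\le i\le J$, phase $i$ lists the dyadic intervals of $2^i$ marked clients, one per round, and repeats this list $p$ times. Pattern $j$ consists of phases $0,\dots,j$, padded to a common horizon by rounds without marked survivors. It is $(p,2^{J-j})$-coverable.

Let $\bar\varepsilon_i$ be the average battery fraction that marked clients spend in phase $i$. By causality, it is the same in all patterns $j\ge i$. Since $\sum_i\bar\varepsilon_i\le1$, the numbers $A_j=\sum_{i\le j}2^{i-j}\bar\varepsilon_i$ sum to at most $2$. So some $j\ge J/2$ has $A_j\le4/J$.

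In this pattern, put each marked client into $R$ independently with probability $\omega=J2^{-j}/4\le1$. The average of $\mathbb E[\ell_k\mid k\in R]$ over marked clients is at most $1+\omega2^jA_j\le2$. Lemma 3 and Jensen's inequality give error at least $c_*e^{-2}(J/4)\,2^{J-j}$. ∎

## Appendix E: Proof of Theorem 4

*Upper bound.* The parameters of Algorithm 2 give $r\le e^2$ and $\lfloor2b\rfloor\le2\sqrt\tau$. By Lemma 1 and induction, call $n$ stops by the end of block $np_0$. Put $V=G^2\tau/K^2$. By (8),

$$\frac GK\hat S_n=\nabla F(\mathbf w_n)+\zeta_n+\xi_n,\qquad\|\zeta_n\|^2\le4V,\qquad\mathbb E\|\xi_n\|^2\le\frac{30V}{u_n}.$$

The schedule depends only on the pattern. Hence $\zeta_n$ is a function of $\mathbf w_n$, and $\xi_n$ is centered and independent of $\mathbf w_n$.

Write $\Delta_n=\|\mathbf w_n-\mathbf w^*\|^2$. Smoothness, strong convexity and the optimality condition for the projection give

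$$F(\mathbf w_{n+1})-F(\mathbf w^*)\le\Big(L-\frac\mu2\Big)\Delta_n-L\Delta_{n+1}-\frac L2\|\mathbf w_{n+1}-\mathbf w_n\|^2-\langle\zeta_n+\xi_n,\mathbf w_{n+1}-\mathbf w^*\rangle.$$

Split $\mathbf w_{n+1}-\mathbf w^*$ into $\mathbf w_{n+1}-\mathbf w_n$ and $\mathbf w_n-\mathbf w^*$. The first part, together with the preceding quadratic term, contributes at most $\|\zeta_n+\xi_n\|^2/(2L)$. The second contributes at most $\mu\mathbb E\Delta_n/4+4V/\mu$ in expectation. Therefore

$$\mathbb E[F(\mathbf w_{n+1})-F(\mathbf w^*)]\le\nu L\,\mathbb E\Delta_n-L\,\mathbb E\Delta_{n+1}+\frac{6V}\mu+\frac{15V}{Lu_n}.$$

Multiply by $\nu^{N-n}$ and sum over $n$, so that the distance terms telescope. Strong convexity gives $\Delta_1\le G^2/\mu^2$. Moreover,

$$\nu^N\le\frac\tau{2K^2},\qquad\sum_n\nu^{N-n}\ge2\kappa,\qquad\sum_n\frac{\nu^{N-n}}{u_n}=\Big(\sum_n\nu^{(N-n)/2}\Big)^2\le64\kappa^2.$$

By convexity, the output has expected excess loss at most $(1/4+6+480)V/\mu$. This proves (14).

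*Lower bound.* Take $F_k(\mathbf w)=\frac\mu2\|\mathbf w-\frac G{2\mu}\theta_k\|^2$. These losses satisfy Assumptions 1 and 2 on the ball, and

$$F(\hat{\mathbf w})-F(\mathbf w^*)=\frac{G^2}{8\mu K^2}\Big\|\frac{2\mu K}G\hat{\mathbf w}-S\Big\|^2.$$

Every learning protocol thus yields an aggregation protocol, which proves (15). ∎
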